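# Robust Dispatch with Power Flow Routing: A Polynomial-Time Bicriteria Approximation Scheme for Lossless Planar Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two-stage robust dispatch under a budget of uncertainty is usually solved by methods with no polynomial bound on their running time. We show that power flow routing changes the complexity of this problem. Consider a planar network with lossless lines, regulated voltage magnitudes, and a router of sufficient range on every loop. Let the cost be linear and the number of budget constraints be fixed. For every fixed $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm either proves the problem infeasible or schedules generation and reserve at no more than the optimal robust cost. The schedule withstands the uncertainty set scaled by $1-\varepsilon$ when line limits are scaled by $1+\varepsilon$. The size of the budgets and the numbers of loops and renewable generators are unrestricted. Without routers, under the DC power flow model, checking robustness on planar networks is NP-hard even with any constant factors in place of $1\pm\varepsilon$.**

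## I. Introduction

Robust dispatch commits generation and spinning reserve so that every forecast error in a given set can later be balanced. Lin, Li, and Leung [1] added power flow routers (PFRs) to this problem and solved it by column-and-constraint generation [2]. Their algorithm needed only a few iterations on a 24-bus system. However, each iteration solves a mixed-integer program, and their iteration bound grows with the number of vertices of the uncertainty set, which can be exponential. They measured the value of PFRs by the operating cost saved. We ask whether PFRs also make robust dispatch tractable.

When every loop is controlled, lossless real power behaves as an ordinary network flow [3]. This fact alone does not answer the question. Atamtürk and Zhang [4] proved that the separation problem for two-stage robust network flow is NP-hard, and found tractable cases on totally ordered graphs and arborescences. El Housni and Goyal [5] obtained optimal approximations for budgeted uncertainty with a non-negative recourse matrix, and left approximation for network matrices open. Räcke's decompositions [6] reduce undirected flow problems to trees, at the price of a logarithmic factor in the line limits. Logarithmic factors also appear in the algorithms for the related small-set expansion problem [7].

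Planarity is a natural idealization of a transmission grid. On planar graphs, quotient cuts can be found in pseudo-polynomial time [8], and bisection has a bicriteria approximation scheme [9]. Two features separate robust dispatch from those problems. First, reserves act as lines to a common source, which destroys planarity. Second, the critical region may contain a vanishing share of the renewable capacity, so an error proportional to the total weight, as in [9], is too large.

This paper makes the following contributions:

- For lossless planar networks with regulated voltages and fully routed loops, and a fixed number of budget constraints, we check robustness in polynomial time up to factors $1-\varepsilon$ on the uncertainty and $1+\varepsilon$ on the line limits (Theorem 1). Re-dispatch is fully adaptive. Logarithmically many buses may be exempt from planarity.
- Under the same assumptions and tolerances, we compute a pre-dispatch whose linear cost is at most the exact robust optimum (Theorem 2).
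- For planar networks without PFRs, under the direct-current (DC) model, we rule out every constant-factor version of these results unless P = NP (Theorem 3).

The algorithm builds on two known ideas. One is Baker's layering [10], applied in the dual graph as by Klein [11]. The other is the patching of Lagrangian optima in budgeted optimization [12], [13]. We combine them through separators that consist of a few contracted vertices together with lines of small total capacity. Such separators may contain arbitrarily many lines, so we use them to round a linear program rather than to run a dynamic program.

## II. System Model

The network is an undirected graph $\mathcal G=(\mathcal N,\mathcal E)$. Line $e$ has a reference direction, a real power flow $f_e$, and a limit $u_e\ge0$. For $A\subseteq\mathcal N$, let $\delta A$ be the set of lines with exactly one end in $A$. For a vector $x$ and an index set $S$, write $x(S):=\sum_{i\in S}x_i$. All data are rational.

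**Assumption 1.** *Lines are lossless and voltage magnitudes are held fixed, with adequate reactive support. Thus $f_e=B_e\sin\vartheta_e$, where $\vartheta_e$ is the angle across the line. All line limits considered are at most $B_e$.*

**Assumption 2.** *The lines without a controller form a forest, and each controller has enough range to supply the phase shift required of it.*

**Assumption 3.** *A set $\mathcal N_0$ of $\kappa\ge 0$ buses is given whose removal leaves a planar graph.*

A PFR controls every line at its bus, so a PFR on each loop meets the forest condition. This is the placement rule suggested in [1].

Under Assumptions 1 and 2, every flow within the line limits is physically realizable. Choose the bus angles along the forest to produce the desired flows there, and let each controller supply the remaining angle on its own line. Only power balance and line limits then constrain $f$.

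## III. Robust Dispatch Problem

Let $d_i$ be the load minus the forecast renewable output at Bus $i$, and let $\xi_i$ be the forecast error. The uncertainty set has $K\ge1$ budget constraints with coefficients $a_{ki}\ge0$:

$$\mathcal U:=\Big\{\xi \;\Big|\; -\sigma_i^-\le\xi_i\le\sigma_i^+\ \ \forall i,\quad \sum_{i}a_{ki}|\xi_i|\le1\ \ \forall k\Big\},\tag{1}$$

where $\sigma^\pm\ge0$. The set used in [1] has this form with $K=2$.

A pre-dispatch $X=(P_G,R_U,R_D)$ consists of generator outputs and non-negative up and down reserves. It lies in an explicitly given polytope $\mathcal X$, which contains the capacity and ramping constraints. A re-dispatch for $\xi$ is a pair $(\rho,f)$ with

$$\operatorname{div}f=P_G+\rho+\xi-d,\qquad -R_D\le\rho\le R_U,\qquad |f|\le u,\tag{2}$$

where $\operatorname{div}f$ is the vector of net outflows.

We call $X$ *nominally feasible* if (2) is solvable with $\xi=\rho=0$. We call it *$(\alpha,\beta)$-robust* if (2) is solvable for every $\xi\in\alpha\,\mathcal U$ when $u$ is replaced by $\beta u$. For a linear cost $C$, the robust dispatch problem is

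$$\mathrm{OPT}:=\min\{C(X)\mid X\in\mathcal X\text{ is nominally feasible and }(1,1)\text{-robust}\}.\tag{3}$$

We set $\mathrm{OPT}=+\infty$ if (3) is infeasible. Convex piecewise-linear costs can be handled by adding variables to $\mathcal X$.

## IV. Solution Approach

### A. Main Results and Cut Conditions

Let $\varepsilon\in(0,1)$ be rational, and let $s$ be the bit length of the input.

**Theorem 1.** *Under Assumptions 1–3, there is a deterministic algorithm with running time $2^{\kappa}s^{O(K^4/\varepsilon^3)}$ that, given a nominally feasible $X$, either finds a scenario $\xi\in\mathcal U$ for which (2) is infeasible, or correctly declares $X$ to be $(1-\varepsilon,1+\varepsilon)$-robust.*

**Theorem 2.** *Under Assumptions 1–3, there is a deterministic algorithm with running time $2^{\kappa}s^{O(K^4/\varepsilon^3)}$ that either correctly declares (3) infeasible, or returns a nominally feasible, $(1-\varepsilon,1+\varepsilon)$-robust $X\in\mathcal X$ with $C(X)\le\mathrm{OPT}$.*

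Either tolerance can be exchanged for another by scaling a re-dispatch $(\rho,f)$ about a nominal flow $f^0$.

- The pair $\big(\rho/(1-\varepsilon),\,(f-\varepsilon f^0)/(1-\varepsilon)\big)$ serves $\xi/(1-\varepsilon)$. So all of $\mathcal U$ is covered if reserves and line limits are enlarged by a factor $1+O(\varepsilon)$.
- If $|f^0|\le(1-h)u$ for some $h>0$, mix $f$ and $f^0$ with weights $h/(h+\varepsilon)$ and $\varepsilon/(h+\varepsilon)$. This covers $\frac{(1-\varepsilon)h}{h+\varepsilon}\,\mathcal U$ within the true limits.

We first express robustness through cuts. Consider the two *directions*, deficit and surplus, given by

$$(w,\sigma)=(P_G+R_U-d,\ \sigma^-)\quad\text{and}\quad(w,\sigma)=(d-P_G+R_D,\ \sigma^+).$$

With $a=[a_{ki}]$, define for each direction

$$g(A):=w(A)+u(\delta A),\qquad p(A):=\max\{y(A)\mid 0\le y\le\sigma,\ ay\le\mathbf 1\}.\tag{4}$$

Thus $g(A)$ is the error that the region $A$ can absorb, and $p(A)$ is the largest error that can occur in it.

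**Lemma 1.** *$X$ is $(\alpha,\beta)$-robust if and only if, in both directions,*

$$\alpha\,p(A)\le w(A)+\beta\,u(\delta A),\quad\forall A\subseteq\mathcal N.\tag{5}$$

*If $X$ is nominally feasible, then $g\ge0$.*

*Proof:* Join a new node to each bus by an arc whose flow is confined to the interval of possible net injections at that bus. By Hoffman's circulation theorem [14, Thm. 11.2], a re-dispatch with limits $\beta u$ exists if and only if, for all $A$,

$$-\xi(A)\le(P_G+R_U-d)(A)+\beta u(\delta A),\qquad \xi(A)\le(d-P_G+R_D)(A)+\beta u(\delta A).$$

Maximizing the left sides over $\alpha\,\mathcal U$ gives (5). Taking $\xi=0$ and $\beta=1$ gives $g\ge0$. ∎

Until Section IV-F, we fix a nominally feasible $X$ and a direction. The function $g$ is non-negative and submodular. We may reduce each $\sigma_i$ so that $a_{ki}\sigma_i\le1$ for all $k$, since this does not change $p$.

### B. Network Decomposition

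Delete the lines at $\mathcal N_0$, and add lines of limit zero to obtain a connected plane graph $\mathcal G_0$ on $\mathcal N$. The function $g$ still refers to the full network.

For a set $F$ of lines of $\mathcal G_0$, call the components of $(\mathcal N,F)$ *clusters*. They are the vertices of the contracted graph $\mathcal G_0/F$.

A tree decomposition of a graph is a tree of vertex sets, called bags, in which the bags containing any one vertex form a non-empty subtree and adjacent vertices share a bag. A *$D$-decomposition for $F$* is a tree decomposition of a graph obtained from $\mathcal G_0/F$ by subdividing some lines once, such that in each bag:

- there are at most four clusters;
- the lines whose subdivision nodes are present have total limit at most $3D$.

We use a standard construction [15]. Given a planar graph with a rooted spanning tree, one can find in polynomial time a tree decomposition in which each bag is the union of at most three tree paths to the root.

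**Lemma 2.** *For $D>0$, one can list in polynomial time sets $F$, each with a $D$-decomposition, such that every $A\subseteq\mathcal N$ satisfies $|F\cap\delta A|\le u(\delta A)/D$ for some listed $F$.*

*Proof:* Give the dual edge of each line $e$ the length $u_e$. Let $T^*$ be a shortest-path tree of the dual graph from a root face, and let $\operatorname{dist}(\cdot)$ be the distance from that face. For $r\in[0,D)$, give each face $\phi$ the *level* $\lfloor(\operatorname{dist}(\phi)+r)/D\rfloor$. Let $F$ consist of the lines whose two faces have different levels.

Each level changes at most once as $r$ varies, so we can list all the resulting sets $F$. For uniform random $r$, line $e$ lies in $F$ with probability at most $u_e/D$. Averaging gives the bound on $|F\cap\delta A|$.

Now fix $r$. Form $H$ from $\mathcal G_0/F$ by subdividing the lines in $T^*\setminus F$. For each $j\ge0$ and each dual component $Q$ of the faces of level at least $j$, define a *class*: the lines whose two faces lie in $Q$ and have level $j$. The classes partition the lines outside $F$.

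*Each block of $H$ lies in one class.* Let $j\ge1$. The faces of level below $j$ are connected through $T^*$, and each component of the other faces is adjacent to them. So both $Q$ and its complement are connected in the dual. By planar duality, the lines between them form a cycle of $\mathcal G_0$. This cycle lies in $F$, and hence in one cluster $x_Q$.

Every other cluster lies strictly on one side of the cycle. Therefore $x_Q$ separates this class in $H$ from every other class of level at most $j$. There is only one class of level zero, so no cycle of $H$ meets two classes. For level zero, let $x_Q$ be any cluster on the root face.

*Each class has a suitable decomposition.* In the subdivided $\mathcal G_0$, place a node in each face and join it to all nodes on the boundary of that face. Then contract $F$. The result is planar. Keep the subgraph induced by $x_Q$, the clusters and subdivision nodes of the class, and the faces of $Q$ of level $j$.

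Build a spanning tree of this subgraph, rooted at $x_Q$, as follows.

- If a face has a parent in $T^*$ of the same level, connect it to that parent through the subdivision node between them.
- Any other face is the root face or borders the cycle around $Q$. Connect it to $x_Q$.
- Attach each remaining cluster as a leaf to an incident face.

Distances within one level differ by less than $D$. So each path to the root contains at most one cluster besides $x_Q$, and subdivision nodes of total limit below $D$. Apply [15] and delete the face nodes from the bags. The resulting bags satisfy both bounds.

Finally, restrict these decompositions to the blocks of $H$ and join them at the cut vertices. No bag grows. ∎

### C. Linear Relaxation of the Subproblem

Fix a scale $t>0$, and set

$$b:=\frac{\varepsilon}{16K^2},\qquad D:=\frac{\varepsilon^2t}{1800K^4}.\tag{6}$$

A *guess* consists of:

1. a set $F$ from Lemma 2, and a subset $F_0\subseteq F$ of at most $t/(\varepsilon D)$ lines;
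2. a label, "in" or "out", for each bus of $\mathcal N_0$ and each end of a line of $F_0$;
3. at most $t/D$ further buses labelled "in".

Let $\mathcal A$ be the family of bus sets that respect the labels and cut no line of $F\setminus F_0$. Discard the guess if $\mathcal A$ is empty. Otherwise, let $g_{\min}:=\min_{A\in\mathcal A}g(A)$.

Call Bus $i$ *cheap* if some $M_i\in\mathcal A$ contains $i$ and has $g(M_i)\le g_{\min}+D$. These quantities and sets can be found by minimum-cut computations. Let $\mathcal A^\circ$ consist of the members of $\mathcal A$ that contain only cheap buses. Each $M_i$ belongs to $\mathcal A^\circ$, because it certifies that all its buses are cheap. We use three properties.

**(P1)** Both families are closed under union and intersection. They are also closed under $(A,A')\mapsto(A\setminus S)\cup(A'\cap S)$ whenever $S$ is a union of clusters.

**(P2)** For $A,A'\in\mathcal A$, the symmetric difference $A\triangle A'$ avoids $\mathcal N_0$ and is a union of clusters. Indeed, it contains no labelled bus, and it contains both ends or neither end of each line of $F\setminus F_0$.

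**(P3)** For $A\in\mathcal A$ and a cheap Bus $i$, submodularity gives

$$g(A\cup M_i)\le g(A)+g(M_i)-g(A\cap M_i)\le g(A)+D.$$

**Lemma 3.** *If $g(A^*)\le t$ and $u(\delta A^*)\le t/\varepsilon$, then $A^*\in\mathcal A^\circ$ for some guess.*

*Proof:* Choose $F$ by Lemma 2, put $F_0=F\cap\delta A^*$, and assign the labels in item 2 according to $A^*$. Then $A^*\in\mathcal A$.

While $A^*$ contains a bus that is not cheap, label that bus "in" and update $\mathcal A$. Each step keeps $A^*\in\mathcal A$ and raises $g_{\min}$ by more than $D$. Since $0\le g_{\min}\le g(A^*)\le t$, there are at most $t/D$ steps. ∎

For each guess, we solve the linear program

$$V:=\max_{z,y}\ \ y(\mathcal N)-\sum_{i}w_iz_i-\sum_{e=(i,k)\in\mathcal E}u_e|z_i-z_k|\tag{7a}$$

subject to

$$ay\le\mathbf 1,\tag{7b}$$

$$0\le z_i\le1,\quad 0\le y_i\le\sigma_iz_i,\quad\forall i\in\mathcal N,\tag{7c}$$

$$z_i=z_k,\quad\forall(i,k)\in F\setminus F_0,\tag{7d}$$

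$$z_i=1\text{ if }i\text{ is "in"},\qquad z_i=0\text{ if }i\text{ is "out" or not cheap}.\tag{7e}$$

Indicator vectors show that $V\ge p(A)-g(A)$ for every $A\in\mathcal A^\circ$.

### D. Rounding

Let $(z,y)$ solve (7). Put $\hat y_i:=y_i/z_i\le\sigma_i$ if $z_i>0$, and $\hat y_i:=0$ otherwise. Split each $\hat y_i$ into $\lceil K/b\rceil$ equal *items* located at Bus $i$.

For a set $T$ of items, let $y^T_i$ be their total size at Bus $i$. Define the *load* of $T$ as $\ell(T):=ay^T\in\mathbb R^K_{\ge0}$. The load of a single item has 1-norm at most $b$. A pair $(A,T)$ is *admissible* if $A\in\mathcal A^\circ$ and all items of $T$ are located in $A$.

The next lemma is the main step. It interpolates between two admissible pairs, with an error that does not depend on how large they are.

**Lemma 4.** *Let $(A',T')$ and $(A'',T'')$ be admissible with $T'\subseteq T''$. Let $\alpha\in[0,1]$ satisfy $\alpha\,\ell(T'')\le\mathbf 1$. One can find in polynomial time admissible pairs $(A,T)$ and $(\bar A,\bar T)$ such that $T\cap\bar T=T'$, $T\cup\bar T=T''$, and*

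$$g(A)+g(\bar A)\le g(A')+g(A'')+28KD/b,\tag{8}$$

$$0\le(1-\alpha)\ell(T')+\alpha\ell(T'')-\ell(T)\le2Kb\,\mathbf 1.\tag{9}$$

*Proof:* Let $W:=T''\setminus T'$, so that $\alpha\|\ell(W)\|_1\le K$.

*Selecting items.* Add a leaf to the $D$-decomposition for each item of $W$. Its bag is the cluster of the item, and its weight is the 1-norm of the item's load. All other nodes have weight zero. By duplicating bags, root the tree so that each node has at most two children.

Repeatedly detach a lowest remaining subtree of weight at least $b$. This partitions the tree into pieces of weight at most $2b$, and cuts at most $\|\ell(W)\|_1/b$ tree edges. For a piece $P$, let $\ell_P$ be its load and $k_P$ the number of cut tree edges incident to it. Find an optimal vertex of

$$\min\Big\{\sum_Pk_Px_P\ \Big|\ \sum_Px_P\ell_P=\alpha\ell(W),\ \ 0\le x\le \mathbf 1\Big\}.$$

The point $x=\alpha\mathbf 1$ is feasible, so the optimum is at most $q:=2K/b$. A vertex has at most $K$ fractional coordinates.

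Select the pieces with $x_P=1$, and let $W_1$ be the set of their items. Put $T:=T'\cup W_1$ and $\bar T:=T''\setminus W_1$. The shortfall in (9) comes from at most $K$ pieces, so (9) holds.

*Separating the network.* At most $q$ tree edges join a selected bag to an unselected bag. Any node of the graph that occurs in bags of both kinds occurs at both ends of such an edge. Let $Z$ be the set of clusters that occur in both kinds, and let $J$ be the set of lines whose subdivision nodes do. Then

$$|Z|\le4q,\qquad u(J)\le3qD.$$

Let $S$ be the union of the clusters that occur only in selected bags. Consider a line of $\mathcal G_0$ in $\delta S$ that touches no cluster of $Z$. Its end clusters share no bag, so it is subdivided. Its subdivision node shares a bag with each end, so the line belongs to $J$.

*Exchanging the two sets.* In each cluster of $Z$ on which $A'$ and $A''$ differ, choose a bus $i\in A'\triangle A''$. This bus is cheap. Let $M$ be the union of the corresponding sets $M_i$, and put $\hat A':=A'\cup M$ and $\hat A'':=A''\cup M$.

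Both sets belong to $\mathcal A^\circ$. By (P2), they agree on $\mathcal N_0$ and on every cluster of $Z$. By (P3),

$$g(\hat A')+g(\hat A'')\le g(A')+g(A'')+8qD.\tag{10}$$

Define

$$A:=(\hat A'\setminus S)\cup(\hat A''\cap S),\qquad\bar A:=(\hat A''\setminus S)\cup(\hat A'\cap S).$$

These sets belong to $\mathcal A^\circ$ by (P1). The items of $T'$ lie in $A'\cap A''$, and hence in both new sets. An item of $W_1$ lies in $A''$, and either in $S$ or in a cluster of $Z$, so it lies in $A$. An item of $W\setminus W_1$ lies in $A''\setminus S\subseteq\bar A$. Both pairs are therefore admissible.

The exchange preserves the sum of the $w$-terms of the two sets. It also preserves the combined contribution of a line, unless that line is in $\delta S$ and has both ends in $\hat A'\triangle\hat A''$. Such a line touches neither $\mathcal N_0$ nor a cluster of $Z$, so it belongs to $J$. The sum of the $g$-values thus rises by at most $2u(J)\le6qD$. Together with (10), this gives (8). ∎

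We apply Lemma 4 to the level sets $\{i\mid z_i>\tau\}$, $\tau\in[0,1)$, which all belong to $\mathcal A^\circ$. Pair each level set with all the items located in it, and call these the *level pairs*. For uniform $\tau$, their average load is $ay$.

By Carathéodory's theorem, we can find nested level pairs $(A^0,I^0),\dots,(A^{K'},I^{K'})$, in increasing order and with $K'\le K$, and positive weights $\omega_j$ summing to one, such that $\sum_j\omega_j\ell(I^j)=ay$. Put

$$\alpha_j:=\frac{\omega_j}{\omega_0+\dots+\omega_j},\qquad m_j:=\frac{\sum_{h\le j}\omega_h\ell(I^h)}{\omega_0+\dots+\omega_j}.$$

For $j\ge1$ we have $m_j=(1-\alpha_j)m_{j-1}+\alpha_j\ell(I^j)$. Nestedness gives $\alpha_j\ell(I^j)\le m_j\le ay\le\mathbf 1$.

Start from $(A_0,T_0):=(A^0,I^0)$. For $j=1,\dots,K'$, apply Lemma 4 to $(A_{j-1},T_{j-1})$ and $(A^j,I^j)$ with $\alpha_j$, and call the first resulting pair $(A_j,T_j)$. The lemma applies because $T_{j-1}\subseteq I^{j-1}\subseteq I^j$.

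Induction with (9) gives $0\le m_j-\ell(T_j)\le2jKb\,\mathbf 1$. So the final pair $(A,T)$ satisfies

$$ay-2K^2b\,\mathbf 1\le\ell(T)\le ay\le\mathbf 1.\tag{11}$$

### E. Robust Feasibility Check

**Algorithm 1** Robust Feasibility Check

**Input:** The network, $\mathcal U$, $\varepsilon$, and a nominally feasible $X$.

**For** each direction with $\sigma\ne0$, each integer power of two $t$ between the smallest positive $\sigma_i$ and $2\sigma(\mathcal N)$, and each guess:

1. Compute the cheap buses and solve (7).
2. Round the solution to a pair $(A,T)$ as in Section IV-D.
3. If $p(A)>g(A)$, **return** $A$ and a scenario attaining $p(A)$ in this direction.

If no set is returned, **accept** $X$.

*Proof of Theorem 1:* There are polynomially many values of $t$. By (6), each has $2^\kappa s^{O(K^4/\varepsilon^3)}$ guesses, and each guess takes time polynomial in $s$ and $1/\varepsilon$. A returned scenario violates a cut condition, so it makes (2) infeasible.

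It remains to show that a set is returned whenever $X$ is not $(1-\varepsilon,1+\varepsilon)$-robust. In that case, Lemma 1 gives a direction and a set $A^*$ with

$$(1-\varepsilon)p(A^*)>g(A^*)+\varepsilon u(\delta A^*).$$

In particular $p(A^*)>0$, so the algorithm tries some $t$ with $p(A^*)\le t<2p(A^*)$. For this $t$,

$$g(A^*)\le t,\qquad u(\delta A^*)\le t/\varepsilon,\qquad p(A^*)-g(A^*)>\varepsilon t/2.$$

Take the guess from Lemma 3. Then $V>\varepsilon t/2$.

Let $\lambda\ge0$ be optimal multipliers for (7b). Let $L$ be the maximum of the objective (7a) minus $\lambda^{\mathsf T}ay$, subject only to (7c)–(7e). By linear programming duality, the optimal $(z,y)$ attains $L$, and

$$V=L+\|\lambda\|_1,\qquad\lambda^{\mathsf T}ay=\|\lambda\|_1.$$

The point $(\mathbf 1_{A^*},0)$ shows that $L\ge-t$. Hence $\|\lambda\|_1\le V+t$.

Define the *gap* of an admissible pair by

$$\Delta(A,T):=L-\big[y^T(\mathcal N)-\lambda^{\mathsf T}\ell(T)-g(A)\big].$$

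Every gap is non-negative, because $(\mathbf 1_A,y^T)$ satisfies (7c)–(7e).

For uniform $\tau$, a level set contains Bus $i$ with probability $z_i$ and cuts Line $(i,k)$ with probability $|z_i-z_k|$. The average gap of the level pairs is therefore zero. Each level pair occurs with positive probability, so each has gap zero.

In Lemma 4, the item terms of the two output pairs have the same sum as those of the two input pairs. By (8) and the non-negativity of gaps,

$$\Delta(A_j,T_j)\le\Delta(A_j,T_j)+\Delta(\bar A_j,\bar T_j)\le\Delta(A_{j-1},T_{j-1})+28KD/b.$$

The final pair thus has gap at most $28K^2D/b<\varepsilon t/4$.

By (11), $y^T$ is feasible in (4), and it is supported in $A$. Using (11) again, with $2K^2b=\varepsilon/8$, we obtain

$$\begin{aligned}p(A)-g(A)&\ge L-\Delta(A,T)+\lambda^{\mathsf T}\ell(T)\\&\ge V-\frac{\varepsilon t}{4}-\frac{\varepsilon}{8}(V+t)\\&>\Big(\frac7{16}-\frac14-\frac18\Big)\varepsilon t>0.\end{aligned}$$

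So Step 3 returns a set. ∎

### F. Master Problem

*Proof of Theorem 2:* The feasible set of (3) is a polytope. It is described by $\mathcal X$, the nominal cut conditions $|(P_G-d)(A)|\le u(\delta A)$, and (5) with $\alpha=\beta=1$. All these inequalities have polynomial bit length.

Given $X$ and a number $\gamma$, check $X\in\mathcal X$ and $C(X)\le\gamma$ directly. Check nominal feasibility by a maximum flow, and then run Algorithm 1. This procedure either accepts $X$, or returns a violated inequality that is valid for all feasible points of cost at most $\gamma$.

The ellipsoid method decides non-emptiness of such a polytope with polynomially many calls to a separation oracle [16, Thm. 6.4.1]. Run it with our procedure, and stop at the first acceptance. Until then, every answer is a valid separation. We obtain a *test at $\gamma$* that either yields an accepted point of cost at most $\gamma$, or proves $\mathrm{OPT}>\gamma$.

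If the test fails at an upper bound on $C$ over $\mathcal X$, report infeasibility. Otherwise, compute a bound $\Omega$ of polynomial bit length on the denominator of OPT, should OPT be finite. Bisect on $\gamma$ until a failed value $\gamma_-$ and a successful value $\gamma_+$ differ by less than $\Omega^{-2}$.

The interval between them contains at most one rational with denominator at most $\Omega$. Find it by continued fractions, if it exists, and test it as well. Either $\mathrm{OPT}\ge\gamma_+$, or OPT is this rational and its test succeeds. In both cases, the cheapest accepted point costs at most OPT. It has the stated robustness by Theorem 1. ∎

## V. Case Study: Networks Without Routers

We now remove all controllers and use the DC model. The constraints (2) are supplemented by $f_e=B_e(\vartheta_i-\vartheta_k)$ for each line $e=(i,k)$, where $B_e>0$ and $\vartheta_i$ is the angle at Bus $i$.

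**Theorem 3.** *Fix a rational $c\ge1$. For planar networks without controllers under the DC model, with $K=1$ and a given nominally feasible $X$, it is NP-hard to distinguish between the following cases:*

1. *$X$ is $(1,1)$-robust.*
2. *$X$ is not $(1/c,c)$-robust.*

Taking $\mathcal X=\{X\}$ shows that Theorem 2 has no constant-factor analogue either, unless P = NP. The first step of the proof is in the spirit of the hardness of max-min covering [17]. The last is a linear version of the classical planar crossover [18].

*Proof:* A Label Cover instance is a bipartite graph with a map $\pi_{uv}$ from left labels to right labels on each edge $uv$. An edge is satisfied if $\pi_{uv}$ sends the label of $u$ to the label of $v$. For every $\eta>0$, it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\eta^2$ of the edges can be satisfied, even when all left degrees are equal [19], [20]. Take $\eta=1/(4c)$, and let $\Gamma$ be the number of left vertices.

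*A hard linear system.* Define $\Phi(\xi):=\max\sum_{u,l}\xi_{ul}y_{ul}$ over all $y,z\ge0$ with

$$\sum_ly_{ul}\le1\ \ \forall u,\qquad\sum_{l'}z_{vl'}\le1\ \ \forall v,\qquad y_{ul}\le z_{v,\pi_{uv}(l)}\ \ \forall uv,\,l.$$

Let $\mathcal U=\{\xi\mid\|\xi\|_\infty\le1,\ \|\xi\|_1\le\Gamma\}$. If the instance is satisfiable, the indicator $\xi^*\in\mathcal U$ of the left labels of a solution has $\Phi(\xi^*/c)=\Gamma/c>2\eta\Gamma$.

Conversely, suppose that $\sum\xi_{ul}y_{ul}>2\eta\Gamma$ for some $\xi\in\mathcal U$ and feasible $(y,z)$. The entries $y_{ul}<\eta$ contribute at most $\eta\Gamma$. So more than $\eta\Gamma$ left vertices have a label with $y_{ul}\ge\eta$. Give each of them such a label.

Each right vertex has at most $1/\eta$ labels with $z_{vl'}\ge\eta$. Choosing one uniformly, when there is one, satisfies more than a fraction $\eta^2$ of the edges in expectation. Hence $\Phi\le2\eta\Gamma$ throughout $\mathcal U$ for instances of the second kind.

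By duality, $\Phi(\xi)\le2\eta\Gamma$ is equivalent to the solvability of a linear system in variables $x$. Each coordinate of $\xi$ occurs in exactly one row, and $x=0$ is a solution when $\xi=0$. Remove negative coefficients by adding variables $\bar x_j$ and rows $x_j+\bar x_j=0$. After renaming variables, the system reads

$$\sum_j\mu_{rj}x_j-\xi_r\in[-R_{Dr},R_{Ur}],\quad\forall r,\tag{12}$$

where $\mu,R_D,R_U\ge0$, and $\xi_r=0$ in rows without uncertainty. By Cramer's rule, whenever this system is solvable for some $\xi\in\mathcal U$, it has a solution bounded by a fixed number of polynomial bit length. We may therefore take all intervals in (12) to be finite.

*A network for (12).* All scheduled net injections are zero, so $X$ is nominally feasible. A *free bus* has ample reserve in both directions. A *wire* is a line of limit zero, so it carries no power and forces equal angles at its ends. All other lines have ample limits.

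Create a free reference bus $o$ and a free bus $v_j$ for each variable. For each row, create a Bus $r$ with error $\xi_r$ and reserves $R_{Ur},R_{Dr}$, and wire it to $o$. For each $\mu_{rj}>0$, join $r$ to a new free bus by a line with $B_e=\mu_{rj}$, and wire that bus to $v_j$. With $x_j=\vartheta_o-\vartheta_{v_j}$, the power balance at Bus $r$ is exactly row $r$ of (12).

*Removing crossings.* Draw the network so that only wires cross, two at a time. Around each crossing, insert free buses $p_1,p_2,p_3,p_4$ in cyclic order on the two wires, and delete the crossing segments. Add a free central bus $p_0$. For $k=1,2,3$, add a bus with no injection, join it to $p_k$ and $p_{k+1}$ by lines with $B_e=1$, and wire it to $p_0$.

This gadget is planar, and it imposes exactly

$$\vartheta_{p_1}+\vartheta_{p_2}=\vartheta_{p_2}+\vartheta_{p_3}=\vartheta_{p_3}+\vartheta_{p_4}=2\vartheta_{p_0}.$$

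So it enforces $\vartheta_{p_1}=\vartheta_{p_3}$ and $\vartheta_{p_2}=\vartheta_{p_4}$, and nothing else on these four buses.

A bounded solution of (12) gives bounded angles, so the ample reserves and limits can have polynomial bit length. For $\xi\in\mathcal U$, the network then has a re-dispatch if and only if $\Phi(\xi)\le2\eta\Gamma$. This remains true when all line limits are multiplied by $c$. Satisfiable instances therefore give case 2, and the other instances give case 1. ∎

Zero limits are not essential. When a scenario $\xi^*/c$ is infeasible, minimizing the largest wire flow is a linear program that is infeasible or has a positive value of polynomial bit length. The wires may thus be given sufficiently small positive limits.

## VI. Conclusions

On lossless planar networks with regulated voltages and a fixed number of budget constraints, controlling every loop allows fully adaptive robust dispatch to be solved in polynomial time, to any fixed tolerance on the uncertainty set and the line limits. Without that control, under the DC model, no constant tolerance is attainable unless P = NP. Power flow routing therefore has a computational benefit in addition to the cost savings reported in [1].

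The exponent of the algorithm is large, so the result concerns complexity and does not replace existing solvers in practice. Line losses, reactive power limits, and bounded router ranges, which are modelled in [1], are not covered. Extending the scheme to these features, and removing the tolerance on lines that are saturated at the forecast, remain open.
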